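\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{Problem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\peak}{\mathrm{peak}}
\newcommand{\mem}{\mathit{mem}_g}

\begin{document}

\title{\textbf{A Short Optimality Proof for Memory-aware Sub-graph Fusion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sub-graph fusion shrinks a computation graph before its operators are ordered
for minimum peak memory. Zhong et al.\ state that fusing an isolated sub-graph
is lossless when its intermediate footprints are at least as large as its input
and its output. We prove this with one move: run the whole sub-graph at the
step, among its own, where the rest of the network holds the least memory. The
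proof never locates a peak, and it shows that no single operator needs more
memory than before. The original statement leaves open which internal order is
to be tested. We show separately that testing the optimal internal orders is
enough, and that testing just one of several tied optimal orders is not.
\end{abstract}

\section{Introduction}

Deep neural networks on edge devices must keep their activations within a small
memory. When a network has many parallel branches, the memory it needs depends
on the order of its operators, and the number of orders grows exponentially.
Schedulers such as SERENITY \cite{ahn} and HMCOS \cite{wang} therefore simplify
the computation graph before they explore it.

Zhong et al.\ \cite{zhong} attach a guarantee to this step. Their main result
\cite[Theorem~IV.2]{zhong} concerns an isolated sub-graph $g$ with $n$
operators, which holds memory $t^i$ after its first $i$ operators have run. It
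says that $g$ can be replaced by a single node with no loss in peak memory if
\begin{equation}
  t^i \ge t^0 \quad\text{and}\quad t^i \ge t^n \qquad (1 \le i < n).
  \label{eq:cond}
\end{equation}

The existing arguments are organized around peaks. The proof in \cite{zhong}
has four cases, according to where the best fused schedule peaks. A second
route translates tensors into signed node costs, turns $g$ into a chain, and
clusters the chain at its own peak by a lemma of Abdel-Wahab and Kameda
\cite{awk,klein}. If the internal order of $g$ may vary, the passage to a chain
is justified by the dominance theory of Jin et al.\ \cite{jin}.

In this paper, we keep the clustering move of \cite{awk} and change its
destination. Under \eqref{eq:cond}, the operators outside $g$ lose nothing at
whichever of its steps $g$ is collected. We may thus pick the step with the
least outside memory, and then the operators inside $g$ lose nothing either.
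Our contributions are as follows:
\begin{itemize}
  \item One-move proof. Lemma~\ref{lem:gather} and Theorem~\ref{thm:main} prove
  the fusion theorem directly from the definitions, with a bound for every
  operator.
  \item Choice of internal order. Theorem~\ref{thm:local} shows that
  \eqref{eq:cond} is needed only for the optimal orders of $g$.
  Section~\ref{sec:example} shows that the claim becomes false if one
  arbitrarily chosen optimal order is tested. The main proof uses neither fact.
\end{itemize}

\section{Preliminaries}

We use the model of \cite{zhong} and spell out its boundary conventions.

\begin{definition}[Computation Graph]
A computation graph $G$ is a finite directed acyclic graph of operators. Each
operator reads at least one tensor and writes one tensor, and edges lead from
the writer of a tensor to its readers. A tensor $e$ has size $|e|\ge 0$. A
\emph{schedule} is a topological ordering of the operators.

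The environment, which lies outside every sub-graph, writes the graph inputs
before the first step and reads the graph outputs after the last step. Every
tensor that no operator reads is a graph output.
\end{definition}

\begin{definition}[Memory Footprint]
A tensor is \emph{live} from its write to its last read, inclusive. The
\emph{stable footprint} of an operator is the total size of the tensors live
during its step, plus a fixed extra size belonging to that operator. A
\emph{transient footprint} is the total size of the tensors live between steps.
The largest stable footprint in a schedule $\sigma$ is $\peak(\sigma)$, and
$\OPT(G)=\min_\sigma\peak(\sigma)$.

Extra sizes may be any real numbers, so the results also apply to nodes created
by earlier fusions.
\end{definition}

\begin{definition}[Isolated Sub-graph]
The sub-graph $g$ induced by a set $U$ of $n$ operators is \emph{isolated} if
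\begin{itemize}
  \item exactly one tensor $x$ is written outside $U$ and read in $U$;
  \item exactly one tensor $y$ is written in $U$ and read outside $U$;
  \item $x$ is read only in $U$.
\end{itemize}
We call $x$ and the tensors written in $U$ \emph{local}, and all other tensors
\emph{foreign}. No operator of $U$ reads or writes a foreign tensor.

We regard $g$ as a computation graph with input $x$ and output $y$, call its
schedules \emph{orders}, and put $\mem=\OPT(g)$. An order $u_1,\dots,u_n$ has
stable footprints $s^1,\dots,s^n$ and transient footprints
$t^0=|x|,\,t^1,\dots,\,t^n=|y|$ in $g$. In every order, $u_1$ reads $x$, since
it has nothing else to read, and $u_n$ writes $y$, since its output has no
reader in $U$.
\end{definition}

\begin{definition}[Fusion]
The fused graph $G_f$ replaces $U$ by one operator $v_g$ that reads $x$, writes
$y$, and has extra size $\mem-|x|-|y|$.
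\end{definition}

Suppose that $U$ runs consecutively while foreign tensors of total size $r$ are
live. This block peaks at $r+\max_i s^i$. The node $v_g$ in its place needs
$r+\mem$, which is no larger, and is equal if the order is optimal. Exchanging
the block and $v_g$ affects no other operator. Hence
\begin{equation}
  \OPT(G)\le\OPT(G_f)\le\peak(\sigma')
  \label{eq:block}
\end{equation}
for every schedule $\sigma'$ of $G$ that runs $U$ consecutively.

\begin{problem}[Lossless Fusion]
Given an isolated sub-graph $g$ of $G$, derive $\OPT(G_f)=\OPT(G)$ from
condition \eqref{eq:cond}.
\end{problem}

\section{Order Dependence of the Fusion Condition}
\label{sec:example}

The numbers $t^i$ depend on an order of $g$, which the statement in
\cite{zhong} does not quantify. A small network shows why this matters.

Let $|x|=3$ and $U=\{a,b,c,z\}$, with all four extra sizes zero. Operators $a$
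and $c$ read $x$, and each writes a tensor of size $1$. Operator $b$ reads the
output of $a$ and writes a tensor of size $3$. Operator $z$ reads the outputs
of $b$ and $c$ and writes $y$, with $|y|=3$. Since $z$ always needs $7$ units,
both orders in Table~\ref{tab:orders} are optimal. The first satisfies
\eqref{eq:cond} strictly, and the second violates it.

\begin{table}[!ht]
\centering
\caption{Two optimal orders of the same sub-graph.}
\label{tab:orders}
\begin{tabular}{c|cc}
\hline\hline
Order & $s^1,\dots,s^4$ & $t^0,\dots,t^4$\\
\hline
$a,b,c,z$ & $4,7,7,7$ & $3,4,6,4,3$\\
$a,c,b,z$ & $4,5,5,7$ & $3,4,2,4,3$\\
\hline\hline
\end{tabular}
\end{table}

To form $G$, add two operators. Operator $h$ reads a second graph input of size
$1$, writes a tensor of size $1$, and has extra size $4$. Operator $k$ reads
$y$ and the output of $h$, writes a tensor of size $1$, and has extra size $0$.
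The schedule $a,c,h,b,z,k$ has stable footprints $5,6,8,6,8,5$. In $G_f$,
either $x$ or $y$ is live during $h$, so $h$ needs $3+1+1+4=9$ units. Thus
$\OPT(G)\le 8<9\le\OPT(G_f)$. We draw two conclusions:
\begin{itemize}
  \item The fusion theorem is false if \eqref{eq:cond} is assumed merely for
  some order of $g$, even an optimal one, while the schedules of $G$ are free
  to use other orders.
  \item The condition should refer to the schedule that fusion has to match.
  This is how \cite{zhong} uses it: the footprints of $g$ are indexed there by
  a schedule of $G$, and the schedules compared in the proof all run $g$ in the
  same order.
\end{itemize}

\section{Gathering-based Sub-graph Fusion}

We first record what changes when the operators of $g$ are brought together. We
then obtain both fusion theorems of \cite{zhong} by choosing where to bring
them. Last, we treat a hypothesis on the optimal orders alone. Throughout, $g$
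is isolated in $G$.

\subsection{Operator Gathering}

Let $\sigma$ be a schedule of $G$ that runs $U$ in the order $u_1,\dots,u_n$,
and let $r_i$ be the total size of the foreign tensors live during $u_i$. For
$1\le p\le n$, form $\sigma_p$ by removing the operators of $U$ and inserting
the block $u_1,\dots,u_n$ where $u_p$ stood.

\begin{lemma}
\label{lem:gather}
The sequence $\sigma_p$ is a schedule. From $\sigma$ to $\sigma_p$, stable
footprints change only as follows.
\begin{itemize}
  \item[(a)] That of $u_i$ goes from $r_i+s^i$ to $r_p+s^i$.
  \item[(b)] In that of an operator which $\sigma$ runs between $u_i$ and
  $u_{i+1}$, a summand $t^i$ becomes $t^0$ if $i<p$, and $t^n$ if $i\ge p$.
\end{itemize}
\end{lemma}

\begin{proof}
Only the stretch from $u_1$ to $u_n$ is rearranged, and the relative orders
inside $U$ and outside $U$ are kept. All remaining dependencies pass through
$x$, which is written before the stretch, or $y$, which is read after it. So
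$\sigma_p$ is a schedule, and nothing changes outside the stretch.

Foreign tensors are written and read only outside $U$. Hence each operator
outside $U$ sees the same live foreign tensors as before, and the block sees
those that $u_p$ saw. The local tensors and the extra size contribute $s^i$ to
$u_i$ in both schedules. An operator between $u_i$ and $u_{i+1}$ saw local
tensors of total size $t^i$. It now sees only $x$ if it precedes the block, and
only $y$ if it follows the block.
\end{proof}

\subsection{Optimality of Fusion}

\subsubsection{Linear Sequences}
The following is \cite[Theorem~IV.1]{zhong}. It is not needed for the general
case.

\begin{theorem}
\label{thm:linear}
Let $g$ be a path. If $t^0\le\dots\le t^n$ and $s^n=\max_i s^i$, or if
$t^0\ge\dots\ge t^n$ and $s^1=\max_i s^i$, then $\OPT(G_f)=\OPT(G)$.
\end{theorem}

\begin{proof}
Take an optimal $\sigma$ and, as in \cite{awk}, gather at the peak: $p=n$ or
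$p=1$, respectively. No footprint in (b) grows, and in (a) we have
$r_p+s^i\le r_p+s^p\le\peak(\sigma)$. Apply \eqref{eq:block}.
\end{proof}

\subsubsection{General Isolated Sub-graphs}
We now prove \cite[Theorem~IV.2]{zhong}, in a stronger form.

\begin{theorem}[Fusion Theorem]
\label{thm:main}
Let $\sigma$ be a schedule of $G$ whose order on $g$ satisfies
\eqref{eq:cond}. Then some schedule runs $U$ consecutively, in the same order,
and gives no operator a larger stable footprint than $\sigma$ does. In
particular, $\OPT(G_f)\le\peak(\sigma)$, and $\OPT(G_f)=\OPT(G)$ if $\sigma$ is
optimal.
\end{theorem}

That is, the interruptions of $g$ can be removed at no cost to any operator.

\begin{proof}
Choose $p$ with $r_p$ smallest. In Lemma~\ref{lem:gather}, no footprint in (a)
grows, by this choice, and none in (b) grows, by \eqref{eq:cond}. So $\sigma_p$
is the required schedule, and \eqref{eq:block} gives the rest.
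\end{proof}

This completes the main proof. If \eqref{eq:cond} holds for all orders of $g$,
the theorem applies to any optimal $\sigma$, so fusion is lossless. If one
order satisfying \eqref{eq:cond} is prescribed, the theorem shows that fusing
in that order loses nothing among the schedules that respect it.

\subsection{Fusion from Optimal Internal Orders}

A compiler schedules $g$ by itself before fusing it, so one may prefer a
hypothesis on the optimal orders of $g$ alone. This requires comparing
different internal orders, which the proof in \cite{zhong} does not do.

\begin{theorem}
\label{thm:local}
If \eqref{eq:cond} holds for every optimal order of $g$, then
$\OPT(G_f)=\OPT(G)$.
\end{theorem}

Equivalently, one optimal order may be tested, provided that ties are broken in
favor of the smallest $\min_{1\le i<n}t^i$. The failure in
Section~\ref{sec:example} is therefore due entirely to the tie.

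\begin{proof}
Call $D\subsetneq U$ a \emph{state} if it is a prefix of some order. The states
are the predecessor-closed subsets of $U$ that omit the writer of $y$, so they
are closed under union and intersection. Let $t(D)$ be the transient footprint
of $g$ after $D$. Running $u$ next has stable footprint $t(D)+w(u)$, where
$w(u)$ is the output size plus the extra size of $u$.

A local tensor $e$ with reader set $K$ contributes to $t(D)$ the amount
\[
  |e|\,\bigl([\,e=x\text{ or $e$ is written in }D\,]-[\,K\subseteq D\,]\bigr).
\]
The first indicator is modular in $D$ and the second is supermodular. Hence
\begin{equation}
  t(C\cap D)+t(C\cup D)\le t(C)+t(D).
  \label{eq:sub}
\end{equation}

\emph{Claim.} Let the state $P$ be a prefix of an order $\pi$ whose later steps
all have stable footprint at most $\mem$. Let $C$ minimize $t$ over the states
containing $P$. Then $C$ is a prefix of an optimal order.

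To see this, fix an optimal order $\alpha$. Run $C$ as ordered by $\alpha$, and
then $U\setminus C$ as ordered by $\pi$. An operator in $C$ that followed the
state $D$ in $\alpha$ now follows $C\cap D$. Since $t(C\cup D)\ge t(C)$,
inequality \eqref{eq:sub} gives $t(C\cap D)\le t(D)$. An operator outside $C$
that followed the state $D\supseteq P$ in $\pi$ now follows $C\cup D$. Since
$t(C\cap D)\ge t(C)$, inequality \eqref{eq:sub} gives $t(C\cup D)\le t(D)$. So
no step exceeds $\mem$, which proves the claim.

Apply the claim with $P=\varnothing$ and $\pi$ optimal. Either $C$ is empty or
\eqref{eq:cond} applies to it, so $t(C)\ge t^0$. Thus $t(D)\ge t^0$ for every
state $D$.

Now let $\sigma$ be an optimal schedule of $G$, let $\pi$ be its order on $g$,
and let $p$ be the last index with $s^p\ge\mem$. For $p\le i<n$, apply the
claim with $P=\{u_1,\dots,u_i\}$. Here $C$ is nonempty, so
$t^i\ge t(C)\ge t^n$. Hence no footprint in Lemma~\ref{lem:gather}(b) grows.
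Replace the block of $\sigma_p$ by $v_g$, which needs
$r_p+\mem\le r_p+s^p\le\peak(\sigma)$. This gives $\OPT(G_f)\le\OPT(G)$, and
\eqref{eq:block} gives the reverse inequality.
\end{proof}

\section{Comparison with Prior Proofs}

\subsection{The Original Proof}
The argument in \cite{zhong} starts from the best fused schedule and rules out
ways of improving it. It divides the other operators into ancestors,
descendants and parallel operators, and considers four positions of the global
peak. Its main case compares a split of the block with a second fused schedule.
Our proof starts from the unfused schedule, so one move handles any number of
interruptions. It needs neither the division nor the cases.

\subsection{Clustering at the Peak}
The closest earlier argument is the clustering lemma of \cite{awk}, as stated
in \cite[Lemma~2.1]{klein}. It concerns a chain of nodes with signed costs that
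has a \emph{useful peak}: a maximum of the cumulative cost, before which that
cost never falls below its initial value and after which it never falls below
its final value. Moving the chain to this peak does not raise the peak of the
schedule.

That lemma is itself short. To apply it here, one must encode tensor lifetimes
and extra sizes as node costs, present $g$ as a chain, verify that it has a
useful peak, and translate back. Theorem~\ref{thm:main} omits these steps and
never compares the values $s^i$. It also concludes more. Gathering at the peak
raises the footprint of $u_i$ whenever $r_p>r_i$, whereas our choice preserves
every objective that is nondecreasing in the stable footprints, such as their
time-weighted average.

\subsection{Linearization}
Jin et al.\ \cite{jin} prove that every graph has a dominant schedule, which is
in particular optimal, and that an isolated sub-graph can be replaced by a path
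in that order. These results followed by clustering offer another route to
Theorem~\ref{thm:local}, so we claim only its direct proof as new. That proof
replaces the existence and linearization theorems by a single rearrangement at
a minimum cut.

\section{RELATED WORK}

\textbf{Memory-aware scheduling.}
Liu \cite{liu} schedules trees by keeping hill--valley segments contiguous, and
Kayaaslan et al.\ \cite{kayaaslan} extend this to series-parallel graphs. For
neural networks, SERENITY \cite{ahn} uses dynamic programming, HMCOS
\cite{wang} adds a hierarchy, and Zhong et al.\ \cite{zhong} combine fusion
with integer programming.

\textbf{Peak-preserving graph reduction.}
The move in Lemma~\ref{lem:gather} is the clustering operation of Abdel-Wahab
and Kameda \cite{awk}, and the choices of $p$ in Theorems~\ref{thm:linear} and
\ref{thm:local} follow their useful peak. We have not seen the
least-foreign-memory choice of Theorem~\ref{thm:main} elsewhere. Fradet et al.\
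\cite{fradet} give task graph transformations that preserve the minimum peak.

\textbf{Minimum cuts.}
Rearranging a schedule so that it passes through a minimum cut, as in the claim
above, is a technique of \cite{kayaaslan} and \cite{jin}. The submodularity
\eqref{eq:sub} is known; see, e.g., Fomin et al.\ \cite{fomin}. Jin et al.\
\cite[Example~2.2]{jin} already show that an optimal order of a sub-graph need
not extend to an optimal schedule. Section~\ref{sec:example} shows that this
persists under \eqref{eq:cond}.

\section{CONCLUSION}

The fusion theorem of Zhong et al.\ follows by gathering the sub-graph at the
step where foreign memory is least, and this harms no operator. Its condition
must be attached to a suitable order. The order used by an optimal schedule of
the network will do, and so will the optimal orders of the sub-graph taken
together. An arbitrary one among tied optimal orders will not.

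\end{document}
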